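# Decision trees with early stopping: A tight $(1+\varepsilon)\ln n$ complexity guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification tree is usually grown until each leaf is pure or has probability at most a threshold $\theta$. Zhang and Gionis approximate the minimum expected cost of such a tree within $O(\log 1/p_{\min}+\log n+\lambda\kappa_h)$. Here $n$ is the number of objects, $p_{\min}$ is their smallest probability, $\lambda$ is the weight given to impurity reduction, and $\kappa_h$ is the largest per-class impurity score. We remove the dependence on $p_{\min}$ and determine the leading constant. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm has ratio $(1+\varepsilon)(\ln n+\lambda h_{\max})+O_\varepsilon(1)$, where $h_{\max}\le\kappa_h$ is the largest impurity of a node. Probabilities, costs and thresholds are arbitrary, and the impurity can be any non-negative concave function. The coefficient of $\ln n$ is optimal for every fixed $\theta<1$, unless $\mathrm P=\mathrm{NP}$. The same tree attains this coefficient for all $L_q$ norms of the cost with $1\le q\le1/\varepsilon$. The result extends to any stopping rule that is a disjunction of non-negative linear threshold conditions, with no dependence on the number of conditions or the size of their weights.

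## 1 Introduction

A decision tree explains each prediction by the tests on one path. Short paths are easy to read and cheap to evaluate, so the expected path cost is a natural measure of complexity. Methods such as CART (Breiman et al., 1984) and C4.5 (Quinlan, 1993) choose tests by impurity reduction and do not control this cost. They also stop at small nodes to limit overfitting, which most of the theory of minimum-cost trees does not model.

Zhang and Gionis (2022) formalize this setting as *non-overfitting group identification* (NGI), in which every leaf must be pure or have probability at most $\theta$. Their main theorem shows that a regularized impurity criterion has approximation ratio
$$O(\log 1/p_{\min}+\log n+\lambda\kappa_h).$$
For entropy or the Gini index and constant $\lambda$, this is optimal up to a constant factor, provided that $1/p_{\min}$ is polynomial in $n$.

Their algorithm needs this proviso: Appendix A gives instances on which its ratio is $\Omega(n)$. The algorithm measures progress by the relative decrease of a residual probability, and that residual can be halved many times before it vanishes. Moreover, even for uniform probabilities, the hidden constant in the bound is in the hundreds.

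We avoid tracking a residual. Given a budget $t$ within which an optimal tree finishes a small fraction of a node, we show that one of two steps is available. The first spends $3t$ and gains a large constant amount of information about the object. The second spends about $t\ln n$ on a part of the node and finishes almost all of that part. Steps of the first kind contribute an arbitrarily small multiple of $\ln n$ to the ratio, and a typical object pays for a step of the second kind at most once.

Our contributions are as follows.

- We show that NGI has approximation threshold $\ln n$. Ratio $(1+\varepsilon)\ln n$ is attainable for all probabilities, costs and thresholds, and ratio $(1-\varepsilon)\ln n$ is NP-hard.
- We prove the guarantee for general weighted stopping rules, and simultaneously for all $L_q$ norms of the cost with $1\le q\le1/\varepsilon$.
- We allow any non-negative concave impurity function. For entropy with $k$ classes, the impurity term falls from $\lambda\log 1/p_{\min}$ to $\lambda\ln k$.
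- The running time of our main algorithm has a very large exponent, depending on $\varepsilon$. We therefore also give a variant without enumeration, whose ratio is $O(\log n+\lambda h_{\max})$.

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 Related work

**Identification.** When $\theta=0$, ratio $O(\log n)$ is known for arbitrary probabilities and costs, both for identifying the object (Gupta et al., 2017) and for identifying its class (Cicalese et al., 2014). For the former problem, Zhuo and Nagarajan (2025) prove ratio $8(1+\ln n)$. Adler and Heeringa (2012) obtain leading constant one for uniform probabilities and binary tests. Szyfelbein (2026) gives simple simultaneous logarithmic bounds for the unweighted average and the worst-case cost. None of these results has a probability threshold. For NGI with $\theta>0$, we know of no published bound better than that of Zhang and Gionis.

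**Submodular covering.** Navidi et al. (2020) approximate adaptive submodular ranking within $O(\log n+\log 1/\gamma)$, where $\gamma$ is the least positive marginal gain. This parameter is how $p_{\min}$ enters the NGI bound. Al-Thani et al. (2022) bound all moments of the cost for adaptive-submodular cover, again with a logarithmic dependence on the granularity of the utility. Our bounds have no such parameter.

**Partial covering.** We use the division of a fractional partial cover into deeply and shallowly covered elements, due to Inamdar and Varadarajan (2018). Covering the shallow elements greedily is due to Chekuri et al. (2019). Our cover must also work for objects whose outcomes differ from the anticipated ones. For this we cover the deep elements several times, using a standard exponential potential (see Young, 1995).

**Analysis of trees.** Following majority outcomes through an optimal tree is an established device, as in the "stem" of Navidi et al. Asking a certificate for the majority outcomes appears in exact learning (Hegedűs, 1995). Li et al. (2020) charge balanced splits to entropy and unbalanced splits to a covering problem. Our passage from expectations to moments follows the Garsia–Neveu argument for increasing processes (Garsia, 1973). We prove all the versions we need.

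## 3 Problem definition

Let $X$ be a set of $n$ objects, each with one of $k$ class labels and a rational probability $p(x)>0$. Let $D$ be a set of $m$ tests. Test $d$ has a positive integer cost $c(d)$ and returns an outcome $d(x)$ on object $x$. The number of outcomes is unrestricted. Probabilities, costs and weights extend to sets by summation. For $A\subseteq S$, write $p_S(A)=p(A)/p(S)$.

We identify a tree node with the set of objects that reach it. Let $c(T,x)$ be the total cost of the tests on the path of $x$ in tree $T$. For $q\ge1$, define
$$\|T\|_q=\Big(\sum_{x\in X}p(x)\,c(T,x)^q\Big)^{1/q}.$$
Thus $\|T\|_1$ is the expected cost. Expectations and norms of other functions on $X$ are also taken under $p$.

**Problem 1 (NGI; Zhang and Gionis, 2022).** Given $\theta\in[0,1]$, minimize $\|T\|_1$ over trees in which every leaf $S$ contains a single class or has $p(S)\le\theta$.

We solve a more general problem.

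**Problem 2 (Threshold identification).** We are given weight functions $w_1,\dots,w_r:X\to\mathbb Q_{\ge0}$ and rational thresholds $\theta_1,\dots,\theta_r\ge0$. A set $S$ is *terminal* if $w_j(S)\le\theta_j$ for at least one $j$. A tree is *feasible* if all its leaves are terminal. Minimize $\|T\|_1$ over feasible trees.

NGI is the case with the condition $p(S)\le\theta$ and, for each class, the condition that $S$ has no object outside that class. Problem 2 also covers stopping by leaf size, stopping when some label has small total loss, and decision region determination (Javdani et al., 2014).

Every subset of a terminal set is terminal. We assume that a feasible tree exists and that $X$ is not terminal. In particular, $n\ge2$.

**Impurity functions.** Let $h$ be a non-negative concave function of the class distribution, and let $h(S)$ be its value at node $S$. If $d$ splits $S$ into $S_1,S_2,\dots$, its *impurity reduction* is
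$$\Delta(S,d)=h(S)-\sum_i p_S(S_i)\,h(S_i).$$
Concavity gives $\Delta(S,d)\ge0$. We count evaluations and comparisons of impurities as elementary operations.

Put $h_{\max}=\max_{\emptyset\ne S\subseteq X}h(S)$. This is at most $\ln k$ for entropy and at most $1$ for the Gini index. Zhang and Gionis require $h(S)$ to be a weighted average of per-class scores, and their bound uses the largest such score, which we denote by $\kappa_h$. Hence $h_{\max}\le\kappa_h$ whenever their theorem applies.

## 4 Algorithm

Fix a rational $\delta\in(0,1/10]$, to be chosen from $\varepsilon$. Fix positive rationals $\alpha,\sigma,\eta$, depending only on $\delta$, such that
$$\alpha\le e^{-2/\delta^2},\qquad \sigma=\alpha\delta^3/4,\qquad \eta\le e^{-1/(\delta\sigma)}.\tag{1}$$
Then $\eta<\sigma<\alpha/2$. Also put
$$\Lambda=(1+4\delta)\ln n+4/\delta.$$

The algorithm assembles its tree from subtrees that we call *blocks*. At each node, it finds the least budget for which a procedure Search produces a block. This budget also sets the price of impurity: the usual cost-weighted impurity split is taken whenever it is good enough at that price.

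> **Algorithm 1.** Return Tree$(X)$, where Tree$(S)$ is defined as follows.
>
> 1. If $S$ is terminal, return a leaf.
> 2. Let $t(S)$ be the first of $1,(1+\delta),(1+\delta)^2,\dots$ for which Search$(S,t)$ succeeds.
> 3. Let $d_S$ maximize $\Delta(S,d)/c(d)$.
> 4. If $c(d_S)\le\lambda\,t(S)\,\Delta(S,d_S)$, use the single split by $d_S$ as the block, and call it *discriminative*. Otherwise use the block returned by Search$(S,t(S))$.
> 5. Return the block with each leaf $S'$ replaced by Tree$(S')$.

As in the algorithm of Zhang and Gionis, a larger $\lambda\ge0$ gives more influence to impurity reduction. Splits below a terminal node inside a block can be pruned afterwards, which only lowers costs.

We now describe Search$(S,t)$. In this description, *mass* means $p_S$.

**Skeletons.** A *skeleton* is a tree on $S$ with at most $1/(\alpha\eta)$ internal nodes, in which every path costs at most $t$. The single node $S$ is allowed. A leaf is *large* if its mass is at least $\alpha$, and *small* otherwise.

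A test $d$ is *thin* at a large leaf $Z$ if $c(d)\le t$ and there is an outcome $o_d$ such that
$$E_d=\{x\in Z:d(x)\ne o_d\}$$
has mass at most $\eta$. This outcome is unique because $\eta<\alpha/2$. We say that $d$ *covers* the objects in $E_d$.

**Peeling a large leaf $Z$.** Start with $Y=Z$. While $p_S(Z\setminus Y)<\sigma$ and some thin test satisfies
$$p_S(E_d\cap Y)\ge\sigma c(d)/t,$$
split $Y$ by that test and set $Y\leftarrow Y\setminus E_d$. The other children become leaves.

Peeling *overflows* if it ends with $p_S(Z\setminus Y)\ge\sigma$. Otherwise it *stalls*, and we call the final $Y$ the *core*. A core satisfies $p_S(Y)\ge\alpha/2$, and for every thin $d$,
$$p_S(E_d\cap Y)\le\frac{\sigma c(d)}t,\qquad\text{hence}\qquad p_Y(E_d\cap Y)\le\frac{\delta^3c(d)}{2t}.\tag{2}$$

**Closing a core $Y$.** The procedure Close uses only thin tests and has three steps.

1. Find an index $j$ and numbers $z_d\ge0$ such that, with $s_x=\sum_{d:\,x\in E_d}z_d$,
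$$\sum_d c(d)z_d\le t,\qquad \sum_{x\in Y}w_j(x)\max\{0,1-s_x\}\le\theta_j.\tag{3}$$
This is one linear program for each $j$. If none is feasible, fail. Otherwise put
$$U=\{x\in Y:s_x\ge1-\delta\},\qquad V=Y\setminus U,\qquad W=\sum_{x\in V}w_j(x)s_x.$$

2. Until the covered $w_j$-weight in $V$ is at least $W$, select a test that maximizes the newly covered weight in $V$ per unit cost. Let $R_0$ be the selected set.

3. Build a sequence of tests, initially empty, with repetitions allowed. Let $N(x)$ count the entries that cover $x$. Put $b=\lceil\delta^2\ln n\rceil$ and
$$\Psi=\sum_{x\in U:\,N(x)<b}\delta^{N(x)}.$$
Let $\Psi_d$ be the part of this sum over objects covered by $d$. While $\Psi>0$, append a test maximizing $\Psi_d/c(d)$.

Close returns the set $R$ of all tests selected in Steps 2 and 3.

**The search.** Search$(S,t)$ examines all skeletons and stops when one of the following holds. It fails if none ever holds.

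- **(a)** The small leaves have total mass at least $\delta/2$. Return the skeleton.
- **(b)** Peeling overflows at some large leaf. Return the skeleton extended by that peeling.
- **(c)** Peeling stalls at some large leaf, and Close succeeds on the core. Return the skeleton extended by that peeling, followed by all tests of $R$ on the core.

The blocks in (a) and (b) are *splitting blocks*. Those in (c) are *closing blocks*.

**Running time.** There are at most $(nm+1)^{1/(\alpha\eta)}$ skeletons. Each peeling takes at most $n$ steps, and Close runs in polynomial time by Lemma 4. The tree that asks every test is feasible, so by Lemma 6, Search succeeds once $t\ge c(D)$. Thus $O(1+\delta^{-1}\log c(D))$ budgets are tried at a node.

Every block has at least two non-empty leaves. For a discriminative block this follows from $\Delta(S,d_S)>0$. For the others it follows from Lemma 5 and the fact that $S$ is not terminal. There are therefore at most $n-1$ blocks, and for fixed $\delta$ the running time is polynomial in the binary input length.

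## 5 Approximation guarantee

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are constants $\delta$ and $K_\varepsilon$ with the following property. On every instance of Problem 2, and for every $\lambda\ge0$, Algorithm 1 returns in polynomial time a feasible tree $T$ such that*
$$\|T\|_q\le\Big((1+\varepsilon)\big(\ln n+q\lambda h_{\max}\big)+K_\varepsilon\Big)\,\|T^*\|_q$$
*for every feasible tree $T^*$ and every $q\in[1,1/\varepsilon]$.*

The ratio does not depend on $p_{\min}$, the costs, the weights, the thresholds or $r$. The impurity term is of lower order whenever $\lambda h_{\max}=o(\log n)$.

**Corollary 2.** *For every fixed $\varepsilon>0$, NGI with $n\ge3$ has a deterministic polynomial-time $(1+\varepsilon)\ln n$ approximation.*

*Proof.* We may assume $\varepsilon\le1$. Apply Theorem 1 with parameter $\varepsilon/2$, $q=1$ and $\lambda=0$. This suffices when $(\varepsilon/2)\ln n\ge K_{\varepsilon/2}$. Otherwise $n$ is bounded by a constant, and dynamic programming over subsets of $X$ finds an optimal tree. ∎

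The matching lower bound is a routine reduction. We use the theorem of Dinur and Steurer (2014): for every fixed $\varepsilon>0$, it is NP-hard to approximate set cover on $\nu$ elements within $(1-\varepsilon)\ln\nu$.

**Remark 1.** *For every fixed $\theta\in[0,1)$, $q\ge1$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate the least $\|T\|_q$ of an NGI tree within $(1-\varepsilon)\ln n$. This holds with two classes and binary unit-cost tests.*

*Proof.* Fix a rational $\mu>0$ with $\mu\le\varepsilon/4$ and $1-\mu>\theta$. The $\nu$ elements of a set-cover instance form one class, of total probability $\mu$. An additional object $x_0$ forms the other class. Each set gives a test that returns $1$ exactly on its elements.

A cover of size $s$ gives a feasible tree of height at most $s$. Conversely, the leaf of $x_0$ in a feasible tree must be pure. Its path is therefore a cover, of size at most $\|T\|_q/(1-\mu)$. For large $\nu$, we have $(1-\varepsilon)\ln(\nu+1)/(1-\mu)\le(1-\varepsilon/2)\ln\nu$. ∎

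Skeletons are needed only for the leading constant.

**Theorem 3.** *A variant of Algorithm 1 without enumeration returns a feasible tree $T$ with*
$$\|T\|_q\le O\big(q(\log n+\lambda h_{\max})\big)\,\|T^*\|_q$$
*for all feasible $T^*$ and all $q\ge1$. Apart from greedy steps, it solves $O(nr(1+\log c(D)))$ linear programs, each with $O(n+m)$ variables and constraints.*

### 5.1 Proof of Theorem 1

Fix a feasible tree $T^*$ and write $C(x)=c(T^*,x)$. We first establish what a block achieves, then compare the budgets with $C$, and finally add up the costs.

**Lemma 4.** *Let $Y$ be a core.*

1. *Close succeeds if there is a set $Q$ of thin tests such that $c(Q)\le t$ and $Y\setminus\bigcup_{d\in Q}E_d$ is terminal.*
2. *Close runs in polynomial time. When it succeeds, $c(R)\le\Lambda t$, and the terminal parts of the partition of $Y$ by the outcomes of $R$ have total $p_Y$-probability at least $1-\delta$.*

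*Proof.* The indicator vector of $Q$ satisfies (3) for some $j$, which proves the first claim. For the second, take any solution of (3) and write $w=w_j$.

*Step 2.* Suppose that the covered set $V_0\subseteq V$ has $w(V_0)<W$. Since $s_x<1-\delta$ on $V$,
$$\sum_d z_d\,w\big(E_d\cap(V\setminus V_0)\big)=W-\sum_{x\in V_0}w(x)s_x\ge\delta W.$$
Together with $\sum_d c(d)z_d\le t$, this shows that the selected test covers new weight at least $\delta Wc(d)/t>0$. Hence there are at most $n$ iterations. The tests before the last cover weight less than $W$, so they cost at most $t/\delta$. The last costs at most $t$. Therefore
$$c(R_0)\le2t/\delta.$$
Let $V'$ be the set of objects in $V$ not covered by $R_0$. By (3), $w(V')\le w(V)-W\le\theta_j$, so $V'$ is terminal.

*Step 3.* Since $s_x\ge1-\delta$ on $U$, we have $\sum_dz_d\Psi_d\ge(1-\delta)\Psi$. The selected test thus satisfies $\Psi_d\ge(1-\delta)\Psi c(d)/t$. Appending it lowers $\Psi$ by at least $(1-\delta)\Psi_d$, and so multiplies $\Psi$ by at most $\exp(-(1-\delta)^2c(d)/t)$.

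Each iteration increases a count that is below $b$, so there are at most $nb$ iterations. Initially $\Psi\le n$, and before the last iteration $\Psi\ge\delta^b$. Write $\Gamma t$ for the cost of the sequence, counting repetitions. Then
$$\Gamma\le\frac{\ln n+b\ln(1/\delta)}{(1-\delta)^2}+1
\le\frac{(1+\delta)\ln n+1/\delta}{(1-\delta)^2}+1
\le(1+4\delta)\ln n+\frac2\delta,$$
using $\ln(1/\delta)\le1/\delta$ and $\delta\le1/10$. Consequently $c(R)\le\Lambda t$. At termination, every $x\in U$ has $N(x)\ge b$.

*The resulting partition.* Call $y\in Y$ *good* if $R_0$ does not cover it and $N(y)<b$. Suppose that $x\in Y$ agrees with a good $y$ on all tests in $R$. Then $N(x)=N(y)<b$, so $x\notin U$. Also, $R_0$ does not cover $x$. The part containing $y$ is therefore a subset of $V'$ and is terminal.

By (2), the objects covered by $R_0$ have $p_Y$-probability at most $\delta^2$, and the mean of $N$ under $p_Y$ is at most $\delta^3\Gamma/2$. Moreover,
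$$\Gamma/b\le1.4/\delta^2+2/\delta\le1.6/\delta^2.$$
Markov's inequality gives $p_Y(N\ge b)\le0.8\,\delta$. The objects that are not good thus have probability at most $\delta^2+0.8\,\delta\le\delta$. ∎

**Lemma 5.** *Consider a block returned by Search$(S,t)$.*

1. *Apart from the tests added by Close, every path costs at most $3t$.*
2. *In a splitting block, the distribution of mass over the leaves has entropy at least $1/\delta$.*
3. *In a closing block, the terminal leaves have total mass at least $\alpha/4$.*

*Proof.* A skeleton path costs at most $t$. A peeling test $d$ removes mass at least $\sigma c(d)/t$, and the tests before the last remove less than $\sigma$ in total. Peeling therefore costs at most $2t$.

In case (a), leaves of mass below $\alpha$ hold total mass at least $\delta/2$, so the entropy is at least $(\delta/2)\ln(1/\alpha)$. In case (b), leaves of mass at most $\eta$ hold total mass at least $\sigma$, so the entropy is at least $\sigma\ln(1/\eta)$. Both quantities are at least $1/\delta$ by (1).

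In case (c), Lemma 4 gives terminal mass at least $(1-\delta)\alpha/2\ge\alpha/4$. ∎

The next lemma shows that a failed search gives a lower bound on $C$ for almost all of the node.

**Lemma 6.** *If $p_S(\{x\in S:C(x)\le t\})\ge\delta$, then Search$(S,t)$ succeeds.*

*Proof.* Add empty leaves to $T^*$ so that each internal node has a child for every outcome of its test. These leaves are terminal.

We extract a skeleton by processing pairs $(Z,v)$, where $Z$ is a current leaf of the skeleton and $v$ is a node of $T^*$. Begin with $S$ and the root. Stop processing a pair if $Z$ is small, if $v$ is a leaf, or if the test at $v$ would raise the path cost in $T^*$ above $t$. Otherwise let $d$ be the test at $v$.

- If all of $Z$ except mass at most $\eta$ has the same outcome under $d$, *skip* the test: keep $Z$ and move $v$ to the child for that outcome.
- Otherwise split $Z$ by $d$, and pair each child with the corresponding child of $v$.

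At each split, every child has mass more than $\eta$ below that of its parent. Internal nodes have mass at least $\alpha>\eta$. They therefore occupy at most $1/\eta$ levels, with at most $1/\alpha$ on each level. Every path costs at most $t$. The resulting tree is thus a skeleton.

Suppose that Search fails. Then the small leaves of this skeleton have total mass less than $\delta/2$, and peeling stalls at every large leaf.

Consider a large leaf $Z$, with core $Y$ and final pair $(Z,v)$. Let $Q$ be the set of tests skipped on the way to $v$, so that $c(Q)\le t$. Each $d\in Q$ was skipped at a superset of $Z$. It is therefore thin at $Z$, and $o_d$ is the outcome followed in $T^*$. On the tests that were not skipped, all of $Z$ agrees with the path to $v$. Hence
$$Y\setminus\bigcup_{d\in Q}E_d\subseteq v.$$

If $v$ were a leaf, this set would be terminal and Close would succeed by Lemma 4. So processing stopped because of the budget, and every object reaching $v$ has $C(x)>t$. By (2), the objects of $Z$ with $C(x)\le t$ have mass at most
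$$p_S(Z\setminus Y)+\sum_{d\in Q}p_S(E_d\cap Y)\le2\sigma.$$
There are at most $1/\alpha$ large leaves. The objects of $S$ with $C(x)\le t$ therefore have mass less than $\delta/2+2\sigma/\alpha\le\delta$, a contradiction. ∎

Call a node an *anchor* if a block starts there. The anchors are distinct sets, and any two are disjoint or nested. Define
$$M(x)=\max\{t(S):S\text{ is an anchor containing }x\}.$$

**Lemma 7.** *For every $q\ge1$, $\|M\|_q\le(1+3\delta)\|C\|_q$.*

*Proof.* At every anchor $S$,
$$p_S\big(\{x\in S:(1+\delta)C(x)\ge t(S)\}\big)\ge1-\delta.$$
If $t(S)=1$, this holds because $X$ is not terminal and so $C\ge1$. Otherwise Search failed at budget $t(S)/(1+\delta)$, and Lemma 6 applies.

For $\tau\ge0$, the maximal anchors with $t(S)>\tau$ partition the set $\{M>\tau\}$. Summing over them gives
$$\Pr[(1+\delta)C>\tau]\ge(1-\delta)\Pr[M>\tau].$$
Integrating against $q\tau^{q-1}\,d\tau$ yields
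$$\|M\|_q\le(1+\delta)(1-\delta)^{-1/q}\|C\|_q\le(1+3\delta)\|C\|_q.\qquad∎$$

Budgets may rise and fall along a path. The following lemma charges all of them to their maximum. From here on, sums and maxima over nodes range over anchors.

**Lemma 8.** *Let $u(S,x)\ge0$ be defined for anchors $S$ and objects $x\in S$. Suppose that every anchor $S$ satisfies*
$$\sum_{S'\subseteq S}\ \sum_{x\in S'}p(x)\,u(S',x)\le B\,p(S).\tag{4}$$
*Then, for every non-negative function $g$ on anchors,*
$$\mathbb E\sum_{S\ni x}g(S)\,u(S,x)\le B\ \mathbb E\max_{S\ni x}g(S).$$

*Proof.* Fix $\tau\ge0$ and sum (4) over the maximal anchors with $g(S)>\tau$. This gives
$$\mathbb E\sum_{S\ni x}\mathbf 1[g(S)>\tau]\,u(S,x)\le B\,\Pr\Big[\max_{S\ni x}g(S)>\tau\Big].$$
Integrate over $\tau$. ∎

*Proof of Theorem 1.* The tree is feasible by construction, and its running time was bounded in Section 4.

*Dividing the cost.* Put $u(S)=\lambda\Delta(S,d_S)$ if the block at $S$ is discriminative, and $u(S)=3$ otherwise. Put $\varphi(S,x)=1$ if the block at $S$ is closing, $x$ belongs to its core, and the leaf of $x$ in that block is not terminal. Otherwise put $\varphi(S,x)=0$. Define
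$$A(x)=\sum_{S\ni x}t(S)u(S),\qquad F(x)=\sum_{S\ni x}t(S)\varphi(S,x).$$

By Step 4 of Algorithm 1 and Lemma 5, $A$ pays for all tests other than those added by Close. Each time $x$ passes through the tests of Close, it pays at most $\Lambda t(S)$, and either $\varphi(S,x)=1$ or its path ends. Hence
$$c(T,x)\le A(x)+\Lambda F(x)+\Lambda M(x).\tag{5}$$

*Verifying (4).* Fix an anchor $S$ and consider the subtree below it.

- Over all splits in this subtree, the impurity reductions weighted by node probability are non-negative and telescope to at most $p(S)h(S)$. Discriminative blocks therefore contribute at most $\lambda h_{\max}\,p(S)$.
- By the chain rule, the entropies of the blocks, each weighted by the $p_S$-probability of its anchor, sum to the entropy of the final leaf distribution. This is at most $\ln n$. By Lemma 5, the probabilities of the anchors of splitting blocks sum to at most $\delta\,p(S)\ln n$.
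- Terminal leaves of different blocks are disjoint. By Lemma 5, the probabilities of the anchors of closing blocks sum to at most $4p(S)/\alpha$.

Thus $u$ satisfies (4) with
$$B=\lambda h_{\max}+3\delta\ln n+12/\alpha.$$
By Lemma 4, the non-terminal leaves below a core have at most $\delta/(1-\delta)\le2\delta$ times the probability of the terminal ones. Since terminal leaves are disjoint, $\varphi$ satisfies (4) with constant $2\delta$.

*Bounding $A$.* Let $S_1\supset S_2\supset\cdots$ be the anchors containing $x$. Let $A_i$ and $F_i$ be the partial sums of $A$ and $F$ through $S_i$, with $A_0=F_0=0$. Both $A_i$ and $F_{i-1}$ are determined by $S_i$. Convexity gives
$$A^q\le q\sum_i A_i^{q-1}\,t(S_i)\,u(S_i).$$
Apply Lemma 8 with $g(S_i)=A_i^{q-1}t(S_i)$, followed by Hölder's inequality:
$$\mathbb E A^q\le qB\,\mathbb E[A^{q-1}M]\le qB\,\|A\|_q^{q-1}\|M\|_q.$$
It follows that
$$\|A\|_q\le qB\,\|M\|_q.\tag{6}$$

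*Bounding $F$.* Since $F_i\le F_{i-1}+t(S_i)$, convexity also gives
$$F^q\le q\sum_i\big(F_{i-1}+t(S_i)\big)^{q-1}\,t(S_i)\,\varphi(S_i,x).$$
Apply Lemma 8 with $g(S_i)=(F_{i-1}+t(S_i))^{q-1}t(S_i)$, which is at most $(F+M)^q$. We obtain $\mathbb EF^q\le2q\delta\,\mathbb E(F+M)^q$.

Take $\delta$ small enough that $\rho=(2\delta/\varepsilon)^\varepsilon\le1/2$. For $q\le1/\varepsilon$ we have $(2q\delta)^{1/q}\le\rho$. Minkowski's inequality then gives $\|F\|_q\le\rho(\|F\|_q+\|M\|_q)$, and so
$$\|F\|_q\le2\rho\,\|M\|_q.\tag{7}$$

*Combining the bounds.* By (5), (6), (7) and Lemma 7,
$$\|T\|_q\le(1+3\delta)\big((1+2\rho)\Lambda+qB\big)\,\|T^*\|_q.$$
For all $q\le1/\varepsilon$, the coefficient of $\ln n$ is at most
$$(1+3\delta)\big((1+2\rho)(1+4\delta)+3\delta/\varepsilon\big).$$
This tends to $1$ as $\delta\to0$, so we can choose $\delta$ to make it at most $1+\varepsilon$. The coefficient of $q\lambda h_{\max}$ is then $1+3\delta\le1+\varepsilon$. The remaining terms are bounded by a constant $K_\varepsilon$. ∎

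### 5.2 Proof of Theorem 3

Set $\delta=1/10$ and $\sigma=\delta^3/4$. In Search, use only the one-node skeleton $Z=S$. Let $o_d$ be an outcome taken by the largest *number* of objects in $S$, and treat every test with $c(d)\le t$ as thin.

A core now has mass at least $1/2$, so (2) still holds. Lemma 4 uses thinness only through $c(d)\le t$ and (2), so it holds too. The cost bound in Lemma 5 is unchanged.

For Lemma 6, follow the outcomes $o_d$ in $T^*$, skipping every test. If this path reaches a leaf within budget $t$, then peeling overflows or Close succeeds. If it does not, and peeling stalls, the objects with $C(x)\le t$ have mass at most $2\sigma<\delta$, as before. Thus Lemmas 6 and 7 hold.

In a splitting block, mass at least $\sigma$ goes to leaves with at most $|S|/2$ objects. This happens to any object at most $\log_2n$ times. Starting from any anchor, the expected number of splitting blocks on a path is therefore at most $\sigma^{-1}\log_2n$. Each closing block finishes mass at least $1/4$, so the expected number of closing blocks is at most $4$.

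Redefine $u(S)=3+\Lambda$ for closing blocks. Then $c(T,x)\le A(x)$, and (4) holds with $B=\lambda h_{\max}+O(\log n)$. Inequality (6) holds for every $q\ge1$, and together with Lemma 7 it gives the stated ratio.

There are at most $n-1$ anchors. Each tries $O(1+\log c(D))$ budgets, and each budget requires at most $r$ linear programs. ∎

## 6 Conclusion

Early stopping does not change the approximation threshold inherited from set cover. For NGI, and for general disjunctions of weighted threshold conditions, the threshold is $\ln n$ for the expected cost and for every fixed $L_q$ norm. Impurity-driven splits add only $(1+\varepsilon)\lambda h_{\max}$ to the ratio for the expected cost.

These guarantees concern tree complexity. We report no experiments and make no claim about predictive accuracy. The enumeration behind Theorem 1 is far from practical, and we do not know whether ratio $(1+o(1))\ln n$ is attainable for Problem 2 in time of fixed polynomial degree. Our analysis also gives no logarithmic guarantee for the worst-case path cost.

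## Appendix A. The regularized greedy criterion can have linear ratio

The algorithm of Zhang and Gionis chooses a test that maximizes the sum of three non-negative terms, divided by the test cost. The balance term and the efficiency term are each at most $p(S)$. The third term is $\lambda p(S)\Delta(S,d)$, which is at most $\lambda h(X)$ by concavity and non-negativity. An object $x$ contributes to the efficiency term $p(x)$ times the relative decrease of its residual. When $p(x)\ge\theta$, this residual is proportional to
$$\big(p(S)-p(x)\big)\cdot\big|\{\text{pairs in }S\text{ with different labels}\}\big|.$$

Fix $\theta\le3/4$ and $\lambda\ge0$, and let $h$ be entropy or the Gini index. One class consists of an object $x_0$ of probability $1-\mu$. The other consists of $x_1,\dots,x_{n-1}$, with probabilities proportional to $2^{-i}$ and total $\mu$. Choose a constant $\mu\le1/4$ small enough that $\lambda h(X)\le1$.

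For each $i\ge1$, a binary test of cost $1$ isolates $x_i$. One further test, of cost $10$, separates the two classes. The optimum is therefore at most $10$.

At an impure node containing $x_0$, the expensive test has score at most $3/10$. Isolating the heaviest remaining $x_i$ with $i\ge1$ at least halves the residual of $x_0$, so that test has score at least $3/8$. The expensive test is never chosen. Since such a node has probability above $\theta$, object $x_0$ passes through all $n-1$ cheap tests. The ratio is at least $3(n-1)/40$, while $\log(1/p_{\min})=\Theta(n)$.
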